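\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\conv}{\operatorname{Conv}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\err}{\operatorname{err}}

\title{Nonexpansive Piecewise Constant Hybrid Systems\\ beyond the Euclidean Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study dynamical systems on $\R^n$ whose drift is constant on each of finitely many regions. Sharifnassab, Tsitsiklis, and Golestani showed that such a system, if nonexpansive in the Euclidean norm, is a subgradient flow, and therefore has bounded sensitivity to cumulative perturbations. Our main result is an exact characterization: the state is a Lipschitz function of the cumulative input, in the supremum norm and uniformly over time, \emph{if and only if} the system is nonexpansive in some \emph{differentiable} norm. No potential function is assumed, and the switching surfaces need not be flat. We also show that if the squared norm is $C^2$ with positive definite Hessian away from the origin, $n\ge4$, and some four regions with affinely independent drifts pairwise share facets, then the whole system is a subgradient flow after a linear change of coordinates. Neither number four can be lowered. Finally, for polyhedral conic regions and an arbitrary norm, we compare perturbed with unperturbed trajectories, uniformly over time, with a loss of at most a polylogarithmic factor.
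\end{abstract}

\section{Introduction}

This paper concerns hybrid systems in which $\R^n$ is divided into finitely many regions $\D_i$, and the state moves with velocity $\mu_i$ inside $\D_i$. Such systems describe feedback with finitely many actions. A standard example is the fluid model of the Max-Weight scheduling policy \cite{TE92}.

Suppose that the system is driven by an additive input. For random inputs, the integral of the fluctuations typically grows like $\sqrt t$, whereas the integral of their magnitude grows like $t$. One therefore wants to control the state in terms of the \emph{cumulative} input. The natural goal is a bound
\begin{equation}\label{eq:strong}
\|x(t)-y(t)\|\le C\sup_{\tau\le t}\|U(\tau)-V(\tau)\|,\qquad t\ge0,
\end{equation}
for trajectories $x$ and $y$ driven by cumulative inputs $U$ and $V$.

Sharifnassab, Tsitsiklis, and Golestani \cite{STG20} proved \eqref{eq:strong}, with $V=0$, for subgradient flows of convex functions with finitely many linear pieces. In \cite{STG19} they showed that a piecewise constant system which does not expand Euclidean distances is automatically such a flow. (A static counterpart of this fact is the Saks--Yu theorem in mechanism design \cite{SY05}.) However, a bound of the form \eqref{eq:strong} is unaffected by a change of norm, and the Euclidean hypothesis is fragile: it requires every jump of the drift to be exactly perpendicular to its switching surface. This raises two questions. Which piecewise constant systems satisfy \eqref{eq:strong}? And does the potential function survive when the norm is not Euclidean?

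Our main result answers the first question completely. A piecewise constant system satisfies \eqref{eq:strong} if and only if it is nonexpansive in some differentiable norm (Theorem~\ref{th:sens}). Thus the sensitivity bound is explained by the smoothness of the unit ball, and does not need a potential. Both finiteness and differentiability matter. A rigid rotation is nonexpansive in a smooth norm and violates \eqref{eq:strong} \cite{SG19}, and so does a three-region system that is nonexpansive in $\ell_1$; see Section~\ref{sec:results}.

The answer to the second question is less expected. Suppose that the norm is twice continuously differentiable and its unit sphere is positively curved. If $n\ge4$, and if somewhere four regions with affinely independent drifts pairwise share facets, then the \emph{entire} system is a subgradient flow with respect to a single inner product (Theorem~\ref{th:cons}). No inner product appears in the hypotheses, and the combinatorial assumption involves only four of the regions. The statement is false in dimension three, and false with three regions in place of four.

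For norms with corners, we prove a weaker estimate under the assumption, common in fluid models, that the regions are made of polyhedral cones. The bound \eqref{eq:strong} with $V=0$ then holds up to a polylogarithmic factor that does not depend on time (Theorem~\ref{th:conic}).

Apart from \cite{STG19,STG20}, the closest earlier work concerns reflection on the boundary of a convex polyhedron. Dupuis and Ishii \cite{DI91} proved that the Skorokhod map is Lipschitz if there exists a convex body with suitable flat faces, and Dupuis and Ramanan \cite{DR99} studied such bodies by duality. Krej\v{c}\'{\i} and Vladimirov \cite{KV01} derived Lipschitz continuity from paracontractivity and transversality of finitely many oblique projections, building on \cite{VEB00}. Our Lemma~\ref{lem:robust} produces a body of the Dupuis--Ishii type, and we use it as they do. What is new is that differentiability of a norm suffices to produce it, with no underlying family of linear projections, and that this condition is also necessary. Sufficient conditions for contraction of discontinuous systems in general norms are given in \cite{FHB16,BLC18}.

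Section~\ref{sec:defs} states the results, and Sections~\ref{sec:sens}--\ref{sec:conic} prove them. The proofs of most lemmas are in the appendices. Section~\ref{sec:disc} contains a discussion and some open problems.

\section{Definitions and Main Results}\label{sec:defs}

Throughout, $n\ge2$, $\|\cdot\|$ is the Euclidean norm, and $N$ denotes a general norm on $\R^n$.

\subsection{Definitions}

\begin{definition}[Piecewise Constant Systems]\label{def:pcs}
Let $\D_1,\dots,\D_m$ be nonempty sets that cover $\R^n$, have disjoint interiors, and are the closures of their interiors. Let $\mu_1,\dots,\mu_m$ be distinct vectors. The associated \emph{piecewise constant system} is the set-valued map
\[
F(x)=\conv\{\mu_i\mid x\in\D_i\}.
\]
It is \emph{polyhedral} if every region $\D_i$ is a convex polyhedron. It is \emph{conic} if every region is a finite union of polyhedral cones with apex $0$.
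\end{definition}

This covers the well-formed finite-partition systems of \cite{STG19}. If such a system has unique trajectories, the reduction in \cite[Section 3.3]{STG19} gives a piecewise constant system with the same unperturbed trajectories.

\begin{definition}[Trajectories and Sensitivity]
A \emph{perturbation} is a right-continuous, locally bounded function $U:[0,\infty)\to\R^n$. A corresponding \emph{perturbed trajectory}, with initial condition $x_0$, is a function
\[
x(t)=x_0+U(t)+\int_0^t\xi(\tau)\,d\tau,\qquad \xi(\tau)\in F(x(\tau))\ \text{ for almost all }\tau.
\]
If $U=0$, we call it a \emph{trajectory}. The system has \emph{strongly bounded sensitivity} if there is a constant $C$ such that \eqref{eq:strong} holds for any two perturbed trajectories with the same initial condition and perturbations $U,V$. It has \emph{bounded sensitivity} if this is true whenever $V=0$.
\end{definition}

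These two notions come from \cite{STG20,SG19}. We allow $U(0)\ne0$, so a change of the initial condition is a constant perturbation.

The function $p=x-U$ solves $\dot p\in F(p+U(t))$. Since $F$ is bounded and upper semicontinuous, with nonempty compact convex values, two standard facts apply \cite[\S5]{Dei92}, \cite[\S7]{Fil88}. First, a solution on $[0,\infty)$ exists for every $U$ and $x_0$. Second, a uniform limit of solutions whose perturbations tend uniformly to zero is a trajectory.

\begin{definition}[Nonexpansiveness]
A system is \emph{nonexpansive in $N$} if $N(x(t)-y(t))$ is nonincreasing for any two trajectories. It has a \emph{Lipschitz flow} if there is an $L\ge1$ such that $\|x(t)-y(t)\|\le L\|x(0)-y(0)\|$ for any two trajectories and all $t\ge0$.
\end{definition}

\begin{definition}[Classes of Norms]
A norm is \emph{differentiable}, or $C^\infty$, if it is so on $\R^n\setminus\{0\}$. It is a \emph{Minkowski norm} if $N^2$ is $C^2$, with positive definite Hessian, on $\R^n\setminus\{0\}$.
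\end{definition}

\begin{definition}[Conservative Systems]
A system is \emph{conservative} if $F=-Q^{-1}\partial\Phi$, where $Q$ is symmetric positive definite and $\Phi$ is a maximum of finitely many affine functions.
\end{definition}

Equivalently, $F$ becomes an ordinary negative subgradient flow of such a function after a linear change of coordinates. A conservative system is nonexpansive in the norm $(z^TQz)^{1/2}$. We will use the following part of the main theorem of \cite{STG19}: \emph{a polyhedral system that is nonexpansive in the Euclidean norm is conservative, with $Q=I$.}

\begin{definition}[Walls and Cliques]
An intersection $\D_i\cap\D_j$, with $i\ne j$, is a \emph{wall} if its $(n-1)$-dimensional Hausdorff measure is positive. A \emph{$k$-clique} is a set of $k$ regions with affinely independent drifts, any two of which share a wall.
\end{definition}

For instance, a server that works on the longest of $k$ queues gives rise to a $k$-clique.

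\subsection{Main Results}\label{sec:results}

\begin{theorem}\label{th:sens}
For a piecewise constant system $F$, the following are equivalent.
\begin{itemize}
\item[a)] $F$ has strongly bounded sensitivity.
\item[b)] $F$ is nonexpansive in some differentiable norm.
\item[c)] $F$ is nonexpansive in some $C^\infty$ norm.
\end{itemize}
\end{theorem}

\begin{theorem}\label{th:cons}
Let $F$ be a piecewise constant system that is nonexpansive in a Minkowski norm.
\begin{itemize}
\item[a)] $F$ is polyhedral. All but finitely many points of $\R^n$ have a neighbourhood on which $F$ agrees with a conservative system.
\item[b)] If $n\ge4$ and $F$ has a $4$-clique, then $F$ is conservative.
\end{itemize}
\end{theorem}

Each hypothesis of Part (b) is needed.

\begin{proposition}\label{prop:sharp}
There exist piecewise constant systems that are not conservative and
\begin{itemize}
\item[a)] have a $4$-clique and are nonexpansive in the $\ell_4$ norm, for every $n\ge4$;
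\item[b)] have a $3$-clique and are nonexpansive in a Minkowski norm, for every $n\ge4$;
\item[c)] have a $4$-clique and are nonexpansive in a Minkowski norm, for $n=3$.
\end{itemize}
\end{proposition}

\begin{theorem}\label{th:conic}
Let $F$ be a conic system that is nonexpansive in some norm or, more generally, has a Lipschitz flow. There is a constant $C$ with the following property. If $x$ is the trajectory with initial condition $x_0$, and $\widetilde x$ is a perturbed trajectory with the same initial condition and perturbation $U$, then
\[
\|\widetilde x(t)-x(t)\|\le C\epsilon\,\big(\log(e+\|x_0\|/\epsilon)\big)^n
\]
for all $t\ge0$ and $\epsilon>0$ such that $\sup_{\tau\le t}\|U(\tau)\|\le\epsilon$.
\end{theorem}

Constant perturbations show that a Lipschitz flow is necessary for bounded sensitivity. For conic systems, Theorem~\ref{th:conic} says that it is also sufficient, up to the logarithmic factor.

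To see the role of the assumptions, consider the planar system with drift $(-1,1)$ for $x_1>1$, drift $(1,1)$ for $x_1<-1$, and zero drift in between. It is nonexpansive in $\ell_1$, because $|x_2-y_2|$ can grow only as fast as $|x_1-y_1|$ shrinks. The origin is an equilibrium. Now let $x_0=0$, and let $U$ alternate between $(2,0)$ and $(-2,0)$ on unit time intervals. The perturbed trajectory has $\widetilde x_2(t)=t$. Hence differentiability cannot be removed from Theorem~\ref{th:sens}, nor the conic assumption from Theorem~\ref{th:conic}.

\section{Proof of Theorem \ref{th:sens}}\label{sec:sens}

The implication from (c) to (b) is trivial, so two implications remain.

\subsection{(b) implies (a): A differentiable norm gives the sensitivity bound}

For a differentiable norm $N$, let $J=\nabla(N^2/2)$. This map is continuous on $\R^n$, odd, and homogeneous of degree one, and $z^TJ(z)=N(z)^2$.

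\begin{lemma}[Pointwise Criterion]\label{lem:crit}
A piecewise constant system is nonexpansive in a differentiable norm $N$ if and only if
\begin{equation}\label{eq:crit}
(\mu_i-\mu_j)^TJ(x-y)\le0\qquad\text{for all }i,j,\ x\in\D_i,\ y\in\D_j.
\end{equation}
\end{lemma}

\begin{proof}
Along two trajectories, the derivative of $N(x-y)^2/2$ is $(\dot x-\dot y)^TJ(x-y)$. This is a convex combination of the expressions in \eqref{eq:crit}, which proves sufficiency. For necessity, start the trajectories at interior points of $\D_i$ and $\D_j$, and then pass to the closures.
\end{proof}

Under perturbations, \eqref{eq:crit} is available only at a point near the one where we need it. The key step is to replace $N$ by a norm that tolerates this error.

\begin{lemma}[A Robust Norm]\label{lem:robust}
Let $N$ be a differentiable norm, and let $\Delta\subset\R^n$ be finite. There exist $\delta>0$ and a compact set $\Psi\subset\R^n$ such that $M(z)=\max_{\psi\in\Psi}\psi^Tz$ satisfies $N\le M\le2N$ and has the following property. If $z\ne0$, $N(u)\le\delta N(z)$, $d\in\Delta$, and $d^TJ(z+u)\le0$, then $\psi^Td\le0$ for every $\psi\in\Psi$ with $\psi^Tz=M(z)$.
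\end{lemma}

The proof, in Appendix~\ref{app:robust}, flattens the unit ball along every subspace spanned by elements of $\Delta$, by an amount that increases rapidly with the dimension of the subspace.

We apply the lemma with $\Delta=\{\mu_i-\mu_j\mid i,j\le m\}$. Let $x,y$ be perturbed trajectories with the same initial condition and perturbations $U,V$. Put $u=U-V$ and $z=x-y-u$. Fix $t$, and let $\epsilon=\sup_{\tau\le t}N(u(\tau))$.

The function $z$ is Lipschitz, and $z(0)=0$. By Lemma~\ref{lem:crit}, at almost every time $\dot z$ is a convex combination of vectors $d\in\Delta$ with $d^TJ(z+u)\le0$. Consider such a time in $[0,t]$ at which $M(z(\cdot))$ is differentiable and $M(z)>2\epsilon/\delta$. Then $N(u)<\delta N(z)$. Let $\psi$ attain the maximum defining $M(z)$. The nonnegative function $M(z(\cdot))-\psi^Tz(\cdot)$ vanishes at this time, so
\[
\frac{d}{d\tau}M(z)=\psi^T\dot z\le0.
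\]
It follows that $M(z)\le2\epsilon/\delta$ throughout $[0,t]$. Therefore $N(x(t)-y(t))\le(1+2/\delta)\epsilon$, and \eqref{eq:strong} follows from the equivalence of norms.

\subsection{(a) implies (c): The sensitivity bound gives a smooth norm}

We call $(p,q)$ an \emph{$\epsilon$-pair} if $p$ and $q$ solve $\dot p\in F(p+U)$ and $\dot q\in F(q+V)$, for perturbations with $\|U(t)-V(t)\|\le\epsilon$ at all times.

\begin{lemma}[A Convex Lyapunov Function]\label{lem:lyap}
If $F$ has strongly bounded sensitivity, there is a continuous, convex, positively homogeneous function $\sigma$ on $\R^n\times[0,\infty)$ such that $\sigma(z,\epsilon)=\sigma(-z,\epsilon)\ge\|z\|$, and $\sigma(p(t)-q(t),\epsilon)$ is nonincreasing in $t$ for every $\epsilon$-pair.
\end{lemma}

The proof is in Appendix~\ref{app:lyap}. It starts from the worst future deviation, as is usual in converse Lyapunov theorems (cf.\ \cite{Ang02}), and obtains convexity by passing to small scales.

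Let $\beta$ be a smooth, even probability density supported in the Euclidean unit ball, and let
\[
W(z)=\int\sigma(z+a,1)\,\beta(a)\,da.
\]
This function is smooth, convex, and even, and $W(z)\ge\|z\|$. Hence $\{z\mid W(z)\le W(0)+1\}$ is the unit ball of a norm $N$. On its boundary, $z^T\nabla W(z)\ge W(z)-W(0)=1$. The implicit function theorem then shows that $N$ is $C^\infty$.

Let $x,y$ be trajectories, and let $s>0$. For $\|a\|\le1$, the pair $(x+sa,y)$ is an $s$-pair, with perturbations $-sa$ and $0$. By Lemma~\ref{lem:lyap} and homogeneity, $W((x(t)-y(t))/s)$ is nonincreasing. Thus the inequality $N(x(t)-y(t))\le s$, once true, remains true. Since $s$ is arbitrary, $F$ is nonexpansive in $N$. This completes the proof of Theorem~\ref{th:sens}.

\section{Proofs of Theorem \ref{th:cons} and Proposition \ref{prop:sharp}}\label{sec:cons}

The Hessians of $N^2$ provide many inner products, each compatible with some of the walls. We show that a $4$-clique allows them to be combined into one.

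\subsection{Part (a): Polyhedral structure and local potentials}

\begin{lemma}[Walls are Flat]\label{lem:walls}
If a piecewise constant system is nonexpansive in a Minkowski norm, then it is polyhedral. Moreover, let $w=\D_i\cap\D_j$ be a wall, let $\nu_w$ be a normal to $w$ pointing into $\D_i$, and let $d_w=\mu_j-\mu_i$. Then $\nu_w^Td_w>0$, and
\begin{equation}\label{eq:sign}
\sign\big(d_w^TJ(z)\big)=\sign\big(\nu_w^Tz\big),\qquad z\in\R^n.
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:walls}. In any polyhedral system, we call $d_w$ the \emph{jump} of $w$. Exchanging $i$ and $j$ changes the signs of both $\nu_w$ and $d_w$, and we fix either choice. A symmetric positive definite matrix $Q$ \emph{fits} $w$ if $Qd_w=c_w\nu_w$ for some $c_w>0$.

\begin{lemma}[From Walls to a Potential]\label{lem:fit}
A polyhedral system is conservative if and only if a single matrix fits all of its walls.
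\end{lemma}

The proof is in Appendix~\ref{app:fit}; this is where \cite{STG19} is used. From here to the end of Section~\ref{sec:partb}, $F$ is nonexpansive in a Minkowski norm.

\begin{lemma}[Local Inner Products]\label{lem:local}
If the normals, or the jumps, of a family of walls do not span $\R^n$, then a single matrix fits all walls of the family.
\end{lemma}

\begin{proof}
In both cases some $p\ne0$ is orthogonal to all the normals. Indeed, in the second case take $\phi\ne0$ orthogonal to the jumps, and let $p$ minimize $N(z)^2/2-\phi^Tz$. Then $J(p)=\phi$, and \eqref{eq:sign} applies.

Let $Q$ be the Hessian of $N^2/2$ at $p$. By \eqref{eq:sign}, $d_w^TJ$ vanishes on the hyperplane $\nu_w^\perp$, which contains $p$. Differentiating along this hyperplane gives $Qd_w=c_w\nu_w$. Since $d_w^TQd_w>0$, we have $c_w>0$.
\end{proof}

There are only finitely many points $x$ at which the normals of the walls through $x$ span $\R^n$, since each is the unique intersection point of $n$ wall hyperplanes. At any other point $x$, replace the regions containing $x$ by their tangent cones with apex $x$, and discard the other regions. The result is a polyhedral system that agrees with $F$ near $x$. Its normals and jumps are those of the walls through $x$. It is conservative by Lemmas~\ref{lem:local} and~\ref{lem:fit}, which proves Part (a).

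\subsection{Part (b): One clique forces a global potential}\label{sec:partb}

Assume that $n\ge4$. Call a family of walls \emph{small} if its jumps do not span $\R^n$. In particular, any three walls form a small family. If $Q$ fits $w$ and $w'$, then
\begin{equation}\label{eq:sym}
c_w\,\nu_w^Td_{w'}=d_w^TQd_{w'}=c_{w'}\,\nu_{w'}^Td_w.
\end{equation}
By Lemma~\ref{lem:local}, the numbers $\nu_w^Td_{w'}$ and $\nu_{w'}^Td_w$ therefore always have the same sign. If they are nonzero, we say that $w$ and $w'$ are \emph{linked}, and we give the link the weight
\[
b(w,w')=\log\frac{\nu_w^Td_{w'}}{\nu_{w'}^Td_w}=-b(w',w).
\]
Every wall is linked to itself. A \emph{path} is a sequence of walls in which consecutive ones are linked, and its weight is the sum of the weights of its links. A \emph{cycle} is a closed path. Rescaling the normals by positive factors does not change the weight of a cycle.

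By \eqref{eq:sym}, a path from $w$ to $w'$ inside a small family has weight $\log(c_{w'}/c_w)$. In particular, cycles inside a small family have zero weight. The next lemma removes the restriction to small families.

\begin{lemma}[All Cycles Have Zero Weight]\label{lem:cycles}
If $n\ge4$ and there is a $4$-clique, then every cycle of walls has zero weight.
\end{lemma}

The proof is in Appendix~\ref{app:cycles}. As in Kolmogorov's criterion for reversibility \cite{Kel79}, the lemma yields numbers $\beta_w$ with $b(w,w')=\beta_{w'}-\beta_w$ for every link. After replacing $\nu_w$ by $e^{\beta_w}\nu_w$, we have
\begin{equation}\label{eq:gram}
\nu_w^Td_{w'}=\nu_{w'}^Td_w\qquad\text{for all walls }w,w'.
\end{equation}

If the family of all walls is small, we are done by Lemmas~\ref{lem:local} and~\ref{lem:fit}. Otherwise, choose walls $1,\dots,n$ whose jumps form a basis, and define $Q$ by $Qd_i=\nu_i$. By \eqref{eq:gram}, $Q$ is symmetric. For any wall $w$ we have $d_i^TQd_w=\nu_i^Td_w=d_i^T\nu_w$ for all $i$, so $Qd_w=\nu_w$.

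It remains to show that $Q$ is positive definite. Let $a$ be a real eigenvector of the symmetric matrix $(d_i^TQd_j)_{i,j\le n}$, with eigenvalue $\lambda$, and put $z=\sum_ia_id_i$. Then
\[
0<N(z)^2=\sum_ia_i\,d_i^TJ(z).
\]
Some term is positive. For that index, \eqref{eq:sign} gives $0<a_i\nu_i^Tz=\lambda a_i^2$. Hence every eigenvalue is positive, $Q$ fits all walls, and Lemma~\ref{lem:fit} completes the proof.

\subsection{Proof of Proposition \ref{prop:sharp}}

Call a pair of vectors $(\nu,d)$ \emph{admissible} for a differentiable norm if $\nu^Td>0$ and $d^TJ$ vanishes on $\nu^\perp$. Convexity along lines parallel to $d$ then gives $d^TJ(z)\ge0$ whenever $\nu^Tz\ge0$.

Take affinely independent vectors $a_1,\dots,a_k$ and finitely many pairs $(\nu_w,d_w)$ with distinct $\nu_w$. Consider the piecewise constant system whose drift, off finitely many hyperplanes, is
\begin{equation}\label{eq:ex}
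-\nabla\max_i(a_i^Tx)-\sum_{w:\ \nu_w^Tx>1}d_w.
\end{equation}
It has a $k$-clique at the origin. Suppose that all the pairs $(a_i-a_j,a_i-a_j)$, $i\ne j$, and $(\nu_w,d_w)$ are admissible for one norm. Then each term of \eqref{eq:ex} satisfies \eqref{eq:crit}, and so the system is nonexpansive. Each of these pairs occurs as the normal and jump of a wall. By Lemmas~\ref{lem:walls} and~\ref{lem:fit}, the system can be conservative only if one matrix $Q$ fits all of them. We write $e_i$ for the coordinate vectors.

\medskip\noindent\emph{Part (a).} Take the vectors $0,e_1,e_2,e_3$ and the pair $(e_1-2e_2,\,e_1-8e_2)$. For the $\ell_4$ norm, $J(z)$ is proportional to $(z_1^3,\dots,z_n^3)$, so all pairs are admissible. A matrix that fits the walls of the clique acts as a scalar on the span of $e_1,e_2,e_3$, and so it does not fit the remaining pair.

\medskip
The other two examples use the next lemma, which is proved in Appendix~\ref{app:glue}.

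\begin{lemma}[Gluing Inner Products]\label{lem:glue}
Consider finitely many pairs $(\nu_w,d_w^\tau)$, with $\nu_w^Td_w^\tau>0$, that depend on a small parameter $\tau>0$. Suppose that for each $p\ne0$ there are matrices $Q_p^\tau$, tending to $I$ as $\tau\to0$, that fit all pairs with $\nu_w^Tp=0$. Then, for small $\tau$, there is a Minkowski norm for which all pairs are admissible.
\end{lemma}

\noindent\emph{Part (b).} Take the vectors $0,2e_1,e_2$, the pairs $(e_i,e_i)$ for $i\le n$, and a ring of $n$ further pairs,
\[
\nu_i=d_i=e_{i+1}-2e_i\quad(i<n),\qquad \nu_n=e_1-2e_n,\quad d_n=\frac{e_1}{1+\tau}-2e_n.
\]
The vectors $\nu_1,\dots,\nu_n$ are linearly independent, so every $p\ne0$ has $\nu_j^Tp\ne0$ for some $j$. If $j=n$, let $Q_p^\tau=I$. If $j<n$, let $Q_p^\tau$ be diagonal, with its first $j$ diagonal entries equal to $1+\tau$ and the others equal to $1$. This matrix fits all pairs except possibly the $j$th pair of the ring, so Lemma~\ref{lem:glue} applies. A matrix that fits every pair other than $(\nu_n,d_n)$ is a multiple of $I$, and therefore does not fit $(\nu_n,d_n)$.

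\medskip\noindent\emph{Part (c).} Take the vectors $0,e_1,e_2,e_3$ in $\R^3$, and the pair $\nu=(1,2,4)$, $d=\nu+\tau e_1$. As in Part (a), no matrix fits all pairs.

The vector $\nu$ is not orthogonal to any of the six differences $a_i-a_j$, $i<j$, and it does not lie in the span of any two of them. If $\nu^Tp\ne0$, let $Q_p^\tau=I$. Otherwise $p$ is orthogonal to at most one difference. Let $a$ be that difference, or any difference if there is none. Put $h=(a^Td/a^T\nu)\,\nu-d$, so that $h^Ta=0$ and $h\to0$ as $\tau\to0$. Let $f$ be the component of $d$ orthogonal to $a$, scaled so that $f^Td=1$. The matrix
\[
Q_p^\tau=I+hf^T+fh^T-(h^Td)ff^T
\]
tends to $I$, fixes $a$, and maps $d$ to $d+h$, a positive multiple of $\nu$. Lemma~\ref{lem:glue} applies again.

\section{Proof of Theorem \ref{th:conic}}\label{sec:conic}

We use induction on the number of independent directions in which $F$ varies. The device of comparing a system with simpler local models also underlies \cite{STG20}.

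\subsection{The induction}

Let $F$ be conic, with a Lipschitz flow. There is a finite set $A\subset\R^n$ such that $F(x)$ depends only on the signs of $a^Tx$, $a\in A$. A \emph{cell} is a maximal set on which these signs are constant. Let $\V=A^\perp$, and let $r(x)$ be the distance from $x$ to $\V$. Write $S_tx$ for the trajectory from $x$. By uniqueness, $S_t$ commutes with translations in $\V$, and $S_{\lambda t}(\lambda x)=\lambda S_tx$ for $\lambda>0$. In particular, $S_t0=tv$ for some vector $v$.

An \emph{approximate trajectory} is a solution of $\dot y\in F(y+U)$ with $\|U(t)\|\le1$ at all times. One defined on a finite interval can always be extended. We put
\[
\err(s,t)=\|y(t)-S_{t-s}\,y(s)\|,\qquad \ell(\rho)=\log(e+\rho).
\]
We will prove the following statements, for $k=0,\dots,n$.
\begin{quote}
$H_k$: For every conic system with a Lipschitz flow and $\operatorname{rank}A\le k$, there is a $C$ such that $\err(0,t)\le C\,\ell(r(y(0)))^k$ for all approximate trajectories and all $t$.
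\end{quote}
The theorem follows by applying $H_n$ to $y(\tau)=(\widetilde x-U)(\epsilon\tau)/\epsilon$ on $[0,t/\epsilon]$. The statement $H_0$ is trivial, since there is then a single drift. Assume $H_{k-1}$, and let $\operatorname{rank}A=k$.

If $v\in\V$, we subtract $v$ from every drift, which does not affect the errors. Thus either $v\notin\V$ or $v=0$. Let $B\ge1$ be a bound on the norms of the drifts. By telescoping, for $0=t_0\le\dots\le t_l=t$,
\begin{equation}\label{eq:tele}
\err(0,t)\le L\sum_{j<l}\err(t_j,t_{j+1}).
\end{equation}

For $p\notin\V$, define the open cone
\[
\Oo_p=\{x\mid \sign a^Tx=\sign a^Tp\ \text{ for all }a\in A\text{ with }a^Tp\ne0\}.
\]
It is disjoint from $\V$ and invariant under translations in $\V$. These cones cover the unit sphere of $\V^\perp$. By compactness, there is a $c\in(0,1]$ such that
\begin{equation}\label{eq:cover}
\text{for every $x\notin\V$, the closed ball of radius $c\,r(x)$ about $x$ lies in some $\Oo_p$.}
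\end{equation}

Let $F_p(z)$ be the common value of $F(p+sz)$ for small $s>0$. This is a conic system, it agrees with $F$ on $\Oo_p$, and it is described by the set $\{a\in A\mid a^Tp=0\}$, whose rank is less than $k$. It has a Lipschitz flow: if $z$ is a trajectory of $F_p$ on a bounded interval, then $p+sz(t/s)$ is a trajectory of $F$ for small $s$. There are finitely many systems $F_p$, so $H_{k-1}$ holds for all of them with one constant $C_0$. Their distance functions are bounded by $r$.

We say that $y$ is \emph{captured} at time $s$ if, for some $p\notin\V$, all points $S_ty(s)$, $t\ge0$, are at distance greater than $1+C_0\,\ell(r(y(s)))^{k-1}$ from the complement of $\Oo_p$.

\begin{lemma}[Three Error Estimates]\label{lem:err}
The following hold for all approximate trajectories and all $s\ge0$.
\begin{itemize}
\item[a)] Given $\eta,K>0$, there is an $R\ge1$, independent of $y$ and $s$, such that $\err(s,s+K\rho)\le\eta\rho$ whenever $\rho\ge\max\{R,r(y(s))\}$.
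\item[b)] There is a constant $C_1$ such that, if $r(y)\le\rho$ on $[s,t]$, then
\[
\err(s,t)\le C_1\,\ell(\rho)^{k-1}\Big(1+\int_s^t\frac{d\tau}{1+r(y(\tau))}\Big).
\]
\item[c)] If $y$ is captured at time $s$, then $\err(s,t)\le C_0\,\ell(r(y(s)))^{k-1}$ for all $t\ge s$.
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:err}. Whenever we use Part (a), we enlarge $R$ so that also
\begin{equation}\label{eq:R}
c\rho/4>1+C_0\,\ell\big((1+BK)\rho\big)^{k-1}\qquad\text{for all }\rho\ge R.
\end{equation}
Note that $r(y(s))\le\rho$ implies $r(y)\le(1+BK)\rho$ on $[s,s+K\rho]$.

\subsection{The case $v\notin\V$}

Let $\alpha>0$ be the distance from $v$ to the complement of $\Oo_v$. Take $K=(L(L+1)+1)/\alpha$ and $\eta=1$, and let $R$ be as above.

Suppose that $\rho\ge\max\{R,r(y(s))\}$. Let $a$ be the projection of $y(s)$ on $\V$, and let $s'=s+K\rho$. Then $\|y(s')-a-K\rho v\|\le(L+1)\rho$. Hence $S_ty(s')$ is within $L(L+1)\rho$ of $a+(K\rho+t)v$, and so it is at distance at least $\rho+\alpha t$ from the complement of $\Oo_v$. By \eqref{eq:R}, $y$ is captured at time $s'$, and Lemma~\ref{lem:err}(c) gives $r(y(s'+t))\ge\alpha t$. Consequently, for every $\rho\ge R$, the set of times at which $r(y)\le\rho$ has diameter at most $(K+1/\alpha)\rho$.

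Let $\rho_0=\max\{R,r(y(0))\}$. Split $[0,K\rho_0]$ according to whether $r(y)$ lies in $[0,R]$, $(R,2R]$, $(2R,4R]$, and so on. There are $O(\ell(\rho_0))$ nonempty pieces, and each contributes $O(1)$ to the integral in Lemma~\ref{lem:err}(b). Thus $\err(0,t)=O(\ell(\rho_0)^k)$ for $t\le K\rho_0$. At time $K\rho_0$, $y$ is captured. Lemma~\ref{lem:err}(c) and \eqref{eq:tele} extend the bound to all $t$.

\subsection{The case $v=0$}

Every point of $\V$ is now an equilibrium, so $r(S_tx)\le Lr(x)$ and $\|S_tx-x\|\le(L+1)r(x)$.

\begin{lemma}[Coming to Rest]\label{lem:rest}
If $v=0$, there is a $K>0$ such that:
\begin{itemize}
\item[a)] $S_tx$ is constant for $t\ge Kr(x)$;
\item[b)] every approximate trajectory satisfies $\|y(t)-y(0)\|\le K\big(r(y(t))+r(y(0))\big)$.
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:rest}. Take this $K$ and $\eta=c/(4(L+1))$, and let $R$ be as above. We claim that
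\begin{equation}\label{eq:dich}
\text{if $\rho=r(y(s))\ge R$ and $r(y(s+K\rho))>\rho/2$, then $y$ is captured at time $s+K\rho$.}
\end{equation}
Indeed, $y(s+K\rho)$ is within $\eta\rho$ of the equilibrium $S_{K\rho}\,y(s)$. The trajectory from $y(s+K\rho)$ therefore stays within $(L+1)\eta\rho=c\rho/4$ of its starting point. The claim follows from \eqref{eq:cover} and \eqref{eq:R}.

Suppose first that $r(y(0))\le R$. Given $t$ with $r(y(t))>R$, let $s$ be the last earlier time at which $r(y)=R$. By \eqref{eq:dich}, either $t\le s+KR$ or $y$ is captured at time $s+KR$. In both cases $r(y(t))$ is bounded by a constant that depends only on $F$. Lemma~\ref{lem:rest}(b) then bounds $\|y(t)-y(0)\|$, and so $\err(0,t)=O(1)$.

In general, we divide time into rounds. A round starts at a time $s$ with $\rho=r(y(s))>R$. It ends when $r(y)$ first reaches $\rho/2$, or at time $s+K\rho$ if that is earlier. In the latter event $y$ is captured, and we stop. By Lemma~\ref{lem:err}(b), the error over a round, or over an initial part of it, is $O(\ell(\rho)^{k-1})$. After $O(\ell(r(y(0))))$ rounds, either $y$ is captured or $r(y)\le R$. The error from then on is controlled by Lemma~\ref{lem:err}(c) or by the preceding paragraph. Summing with \eqref{eq:tele} proves $H_k$, and with it Theorem~\ref{th:conic}.

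\section{Discussion}\label{sec:disc}

\subsection{Our Results}

In the Euclidean theory of \cite{STG19,STG20}, nonexpansiveness gives a potential, and the potential gives a sensitivity bound. We have seen that the two conclusions have separate sources. The sensitivity bound comes from the first derivative of the norm, and in its strong form it is equivalent to nonexpansiveness in a differentiable norm. The potential comes from the second derivative together with the combinatorics of the walls.

The class described by Theorem~\ref{th:sens} is stable under bending of the switching surfaces. Suppose that $F$ satisfies \eqref{eq:strong}, and let $h:\R^n\to\R^n$ have Lipschitz constant $\lambda<1/(C+1)$. If $x$ is a perturbed trajectory of $G(x)=F(x+h(x))$, then $x+h(x)$ is a perturbed trajectory of $F$, with perturbation $U+h(x)$. Hence $G$ satisfies \eqref{eq:strong} with constant $C/(1-(C+1)\lambda)$. By Theorem~\ref{th:sens}, $G$ is nonexpansive in a $C^\infty$ norm, although its regions need not even be convex.

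Theorem~\ref{th:cons} resembles Kakutani's theorem \cite{Kak39}, by which a norm in dimension at least three is Euclidean if every hyperplane is the range of a projection of norm one. Each wall provides one such projection. Finitely many of them cannot determine the norm, but under our hypotheses they are all orthogonal for one inner product.

\subsection{Open Problems}

\begin{itemize}
\item[a)] We have not determined the best power of the logarithm in Theorem~\ref{th:conic}. What is it, and can the logarithm be removed for conic systems that are nonexpansive in $\ell_1$?
\item[b)] Can one list all non-conservative systems that are nonexpansive in a Minkowski norm? How close must they be to the ring in Proposition~\ref{prop:sharp}(b)?
\item[c)] For a polyhedral system with rational data, is it decidable whether the conditions of Theorem~\ref{th:sens} hold?
\end{itemize}

\appendix

\section{Proof of Lemma \ref{lem:robust}}\label{app:robust}

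We may assume that $\Delta$ contains a nonzero vector. Let $N^*$ be the dual norm. Let $\mathcal H$ be the finite family of subspaces spanned by subsets of $\Delta$, including $\{0\}$. Let $\kappa>0$ be the least $N$-distance from $d$ to $H$, over all $d\in\Delta$ and $H\in\mathcal H$ with $d\notin H$.

For $c>0$, let $\omega(c)$ be the supremum of $|d^T(\phi-J(z+u))|$ subject to
\[
d\in\Delta,\qquad N(z)=1,\qquad N(u)\le c,\qquad N^*(\phi)\le1,\qquad \phi^Tz\ge1-c.
\]
Since $N$ is differentiable, the only $\phi$ with $N^*(\phi)\le1$ and $\phi^Tz=N(z)=1$ is $J(z)$. By compactness and the continuity of $J$, we get $\omega(c)\to0$ as $c\to0$.

Set $c_n=1$. For $k=n-1,\dots,0$, choose $c_k$ so that
\[
0<c_k\le c_{k+1}/2,\qquad \omega(c_k)<\kappa c_{k+1}/16.
\]
Let $\delta=c_0$ and
\[
\Psi=\bigcup_{H\in\mathcal H}\big\{(1+c_{\dim H})\,\phi\ \big|\ \phi\in H^\perp,\ N^*(\phi)\le1\big\}.
\]
Then $N\le M\le2N$.

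By homogeneity, assume that $N(z)=1$ and $N(u)\le\delta$. Let $\psi=(1+c_k)\phi$ attain $M(z)$, where $\phi\in H^\perp$, $N^*(\phi)\le1$, and $k=\dim H$. Suppose that $\phi^Td>0$ for some $d\in\Delta$. We must show that $d^TJ(z+u)>0$.

We have $d\notin H$, so $k<n$ and $H'=H+\R d$ is a member of $\mathcal H$ of dimension $k+1$. Put $a=\phi^Tz$. Since $M(z)\ge1$, we have $1\ge a\ge1-c_k\ge1/2$. By the Hahn--Banach theorem, there is an $f\in H^\perp$ with $f^Td=1$ and $N^*(f)\le1/\kappa$. Let
\[
\phi'=\phi-(\phi^Td)f,\qquad s=\phi^Td/\kappa.
\]
Then $\phi'$ vanishes on $H'$, $N^*(\phi')\le1+s$, and $(\phi')^Tz\ge a-s$. Thus $(1+c_{k+1})\phi'/(1+s)$ belongs to $\Psi$, and the maximality of $\psi$ gives
\[
(1+c_{k+1})(a-s)\le(1+s)(1+c_k)\,a.
\]
Rearranging, $(c_{k+1}-c_k)a\le4s$, and so $s\ge c_{k+1}/16$. Therefore
\[
d^TJ(z+u)\ge\phi^Td-\omega(c_k)\ge\kappa c_{k+1}/16-\omega(c_k)>0.\tag*{\qed}
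\]

\section{Proof of Lemma \ref{lem:lyap}}\label{app:lyap}

Let $\rho(z,\epsilon)$ be the supremum of $\|p(t)-q(t)\|$ over all $t\ge0$ and all $\epsilon$-pairs with $p(0)-q(0)=z$. It is even in $z$ and nondecreasing in $\epsilon$. Treating $z$ as a constant perturbation in \eqref{eq:strong}, we get
\begin{equation}\label{eq:rho}
\|z\|\le\rho(z,\epsilon)\le(C+1)(\|z\|+\epsilon).
\end{equation}

The function $\rho$ is subadditive. Indeed, let $(p,q)$ be an $(\epsilon+\epsilon')$-pair with initial difference $z+z'$. Choose $\lambda\in[0,1]$ with $\lambda(\epsilon+\epsilon')=\epsilon$. Let $p'$ be a solution that starts at $p(0)-z$, with perturbation $U+\lambda(V-U)$. Then $(p,p')$ is an $\epsilon$-pair and $(p',q)$ is an $\epsilon'$-pair, and the triangle inequality applies. Together with \eqref{eq:rho} and the monotonicity in $\epsilon$, subadditivity shows that $\rho$ is Lipschitz.

Next, $\rho(p(t)-q(t),\epsilon)$ is nonincreasing along every $\epsilon$-pair. To see this, note that an $\epsilon$-pair can be translated by any vector, if that vector is subtracted from both perturbations. So any $\epsilon$-pair with initial difference $p(t)-q(t)$ can be appended to $(p,q)$ at time $t$.

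Let $\rho_k(\zeta)=2^k\rho(2^{-k}\zeta)$, for $\zeta=(z,\epsilon)$. By subadditivity, $\rho_k$ increases with $k$. These functions satisfy \eqref{eq:rho} and have a common Lipschitz constant. They therefore converge, uniformly on bounded sets, to a function $\sigma$ that is even in $z$ and at least $\|z\|$. This function is continuous and subadditive, and $\sigma(2\zeta)=2\sigma(\zeta)$. Hence it is midpoint convex, and so convex. The ratio $\sigma(\lambda\zeta)/\lambda$ is then monotone in $\lambda>0$ and constant on the powers of two, so $\sigma$ is positively homogeneous.

Finally, let $(p,q)$ be an $\epsilon$-pair with initial difference $z$, and fix $t$. Choose solutions $p=p_0,p_1,\dots,p_{2^k}=q$ whose initial values and perturbations interpolate linearly, in equal steps, between those of $p$ and $q$. Each $(p_{j-1},p_j)$ is a $2^{-k}\epsilon$-pair. Thus $z_j=2^k(p_{j-1}(t)-p_j(t))$ satisfies
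\[
\|z_j\|\le\rho_k(z_j,\epsilon)\le\rho_k(z,\epsilon)\le\sigma(z,\epsilon).
\]
By uniform convergence on bounded sets, $\sigma(z_j,\epsilon)\le\sigma(z,\epsilon)+o(1)$ as $k\to\infty$, uniformly in $j$. The average of the $z_j$ is $p(t)-q(t)$, so convexity gives $\sigma(p(t)-q(t),\epsilon)\le\sigma(z,\epsilon)$. The same argument applies from any starting time. \qed

\section{Proof of Lemma \ref{lem:walls}}\label{app:walls}

Fix $i\ne j$. Let $d=\mu_j-\mu_i$ and $E=\D_i\cap\D_j$, and let $\pi$ be the orthogonal projection on $d^\perp$. Since $N^2$ is strictly convex, it has a unique minimizer $g(a)$ on each line $a+\R d$, $a\in d^\perp$, and $d^TJ(g(a)+td)$ has the sign of $t$. Moreover, $g(\lambda a)=\lambda g(a)$ for real $\lambda$, and $N(g(a))\le N(a)$.

For $x,y\in E$, we can apply \eqref{eq:crit} in both orders to get $d^TJ(x-y)=0$. This means that
\begin{equation}\label{eq:g}
x-y=g(\pi x-\pi y).
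\end{equation}
In particular, $E$ is a Lipschitz image of the $\sigma$-compact set $\pi E$.

Suppose that $E$ is a wall. Then $\pi E$ has positive measure in $d^\perp$. By the continuity of translations in $L^1$, for all small $a,a'\in d^\perp$ there is a point $h$ such that $h$, $h+a$, and $h+a+a'$ belong to $\pi E$. Then \eqref{eq:g} gives $g(a+a')=g(a)+g(a')$. By homogeneity, $g$ is linear. Its range is a hyperplane $\nu^\perp$, where we choose $\nu^Td>0$, and \eqref{eq:sign} follows. Fix $y\in E$. By \eqref{eq:crit} and \eqref{eq:sign}, $\nu^T(x-y)\ge0$ for $x\in\D_i$, with equality for $x\in E$.

Let $P$ be the intersection of the open half-spaces $\{x\mid\nu^T(x-y)>0\}$ over all walls of $\D_i$. This open convex set contains the interior of $\D_i$ and meets none of its walls. Every boundary point of $\D_i$ belongs to another region. Hence $P\cap\partial\D_i$ has zero $(n-1)$-dimensional measure.

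If $P\not\subseteq\D_i$, then $P$ contains a ball inside $\D_i$ and a translate of this ball outside $\D_i$. The parallel segments that join corresponding points lie in $P$, and each meets $\partial\D_i$. Projecting along these segments contradicts the preceding paragraph. Therefore $P\subseteq\D_i$, and $\D_i$ is the closure of $P$, a convex polyhedron. \qed

\section{Proof of Lemma \ref{lem:fit}}\label{app:fit}

If $F=-Q^{-1}\partial\Phi$, then Lemma~\ref{lem:walls}, applied with $J(z)=Qz$, shows that $Q$ fits all walls.

Conversely, suppose that $Q$ fits all walls. Take $x$ and $y$ in the interiors of distinct regions $\D_i$ and $\D_j$. After an arbitrarily small common translation, the segment from $x$ to $y$ avoids every intersection of two regions that is not a wall. Divide the segment into finitely many intervals of positive length, each contained in a region, with consecutive regions distinct. Consecutive regions then share a wall $w$. Orient it so that $\nu_w$ points into the earlier region. Then $\nu_w^T(x-y)\ge0$, and the jumps add up to $\mu_j-\mu_i$. Hence
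\[
(\mu_j-\mu_i)^TQ(x-y)=\sum_wc_w\,\nu_w^T(x-y)\ge0.
\]
By continuity this holds for all $x\in\D_i$ and $y\in\D_j$. By Lemma~\ref{lem:crit}, the system is nonexpansive in the Euclidean norm of the coordinates $x'=Q^{1/2}x$. The theorem of \cite{STG19} gives $Q^{1/2}F(x)=-\partial\Phi'(x')$, where $\Phi'$ is a maximum of finitely many affine functions. With $\Phi(x)=\Phi'(Q^{1/2}x)$, we obtain $F=-Q^{-1}\partial\Phi$. \qed

\section{Proof of Lemma \ref{lem:cycles}}\label{app:cycles}

Let $\D_1,\dots,\D_4$ be a $4$-clique. Let $\mathcal T$ be the set of its six walls, which we identify with the edges of the complete graph on $\{1,2,3,4\}$. Their jumps span a three-dimensional space $X$, so $\mathcal T$ is small. Let $Q_0$ fit $\mathcal T$, and rescale so that $\nu_t=Q_0d_t$ for $t\in\mathcal T$. All links within $\mathcal T$ then have zero weight. Let $X'$ be the $Q_0$-orthogonal complement of $X$; its dimension is $n-3$.

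For a wall $w$, let $\mathcal T(w)$ be the set of walls in $\mathcal T$ that are linked to $w$. We call $w$ \emph{near} if $\mathcal T(w)\ne\emptyset$, and \emph{far} otherwise.

\medskip\noindent\textbf{Step 1: Near walls.}
The set $\mathcal T(w)$ consists of the edges $\{i,j\}$ with $\nu_w^T\mu_i\ne\nu_w^T\mu_j$. If $w$ is near, these edges form a complete multipartite graph with at least two parts, which is connected and covers all four vertices.

Suppose that distinct edges $t,t'\in\mathcal T(w)$ share a vertex, and let $t''$ be the third edge of their triangle. The jumps of $t,t',t''$ are pairwise nonparallel vectors in a plane, so at most one pair of them is $Q_0$-orthogonal. Hence $t$ and $t'$ are joined within the triangle by a path, and this path has zero weight. The family $\{w,t,t',t''\}$ is small, since its jumps span at most three dimensions. It follows that $b(w,t)=b(w,t')$.

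By connectedness, $b(w,\cdot)$ is constant on $\mathcal T(w)$. We rescale $\nu_w$ to make this constant zero; no change is needed for $w\in\mathcal T$. Then $\nu_w^Td_t=\nu_t^Td_w$ for all $t\in\mathcal T$, that is,
\begin{equation}\label{eq:near}
\nu_w^Tu=u^TQ_0d_w\qquad\text{for all }u\in X\text{ and all near }w.
\end{equation}

Any two near walls $w,w'$ are linked to a common $t\in\mathcal T$. This is because the nonconstant function $i\mapsto\nu_{w'}^T\mu_i$ must change across some edge of the connected graph $\mathcal T(w)$. If $w$ and $w'$ are linked, the family $\{w,w',t\}$ is small, and we get $b(w,w')=0$.

\medskip\noindent\textbf{Step 2: Far walls.}
The jump of a far wall lies in $X'$, and its normal vanishes on $X$. The far walls, together with any two other walls, therefore form a small family. In particular, a cycle of far walls has zero weight. Any other cycle splits into paths that join two near walls $w,w'$ and have only far walls in between. It suffices to show that each such path has zero weight.

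Let $Q$ fit $w$, $w'$, and all far walls, and write $\langle u,u'\rangle=u^TQu'$. Every path from $w$ to $w'$ in this family has weight $\log(c_{w'}/c_w)$. If $w$ and $w'$ are equal or linked, this is zero by Step 1. Otherwise we may replace our path by a shortest one, $w,p_1,\dots,p_k,w'$, in which no two nonconsecutive walls are linked. Choose $t\in\mathcal T(w)\cap\mathcal T(w')$.

If the jumps of $p_1,\dots,p_k$ do not span $X'$, then the family $\{t,w,p_1,\dots,p_k,w'\}$ is small. Closing the path through $t$ adds two links of zero weight, so the path has zero weight.

Suppose then that these jumps span $X'$. Each $Qd_{p_i}$ is a multiple of $\nu_{p_i}$, which vanishes on $X$. Thus $X$ and $X'$ are orthogonal for $Q$, as well as for $Q_0$. Write $d_w=a+h$ and $d_{w'}=a'+h'$, with $a,a'\in X$ and $h,h'\in X'$. By \eqref{eq:near},
\[
\langle a,a'\rangle=\langle d_w,a'\rangle=c_w\,\nu_w^Ta'=c_w\,a^TQ_0a',
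\]
and in the same way $\langle a,a'\rangle=c_{w'}\,a^TQ_0a'$. So $c_w=c_{w'}$, as required, provided that $\langle a,a'\rangle\ne0$.

Assume that $\langle a,a'\rangle=0$. Since $w$ and $w'$ are not linked, we also have $\langle h,h'\rangle=0$. Put $v_0=h$, $v_i=d_{p_i}$ for $1\le i\le k$, and $v_{k+1}=h'$. Then $\langle v_i,v_j\rangle$ is nonzero for $|i-j|=1$ and zero for $|i-j|\ge2$. Since $v_1,\dots,v_k$ span $X'$, there is a nontrivial relation $\sum_{i=0}^k\alpha_iv_i=0$. Let $j$ be the largest index with $\alpha_j\ne0$. Taking the inner product with $v_{j+1}$ gives $\alpha_j\langle v_j,v_{j+1}\rangle=0$, a contradiction. \qed

\section{Proof of Lemma \ref{lem:glue}}\label{app:glue}

Call a smooth function on $\R^n\setminus\{0\}$ \emph{adapted} if, for every $w$, its derivative along $d_w^\tau$ vanishes on $\nu_w^\perp\setminus\{0\}$. Sums, products, and quotients with nonvanishing denominator of adapted functions are adapted.

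Set $Q_p^0=I$. Let $\gamma_p^\tau(x)$ be the cosine of the angle between $p$ and $x$ in the inner product $Q_p^\tau$. Let $\chi_p^\tau=\beta_p\circ\gamma_p^\tau$, where $\beta_p\ge0$ is smooth and $\beta_p(1)>0$. We take the support of $\beta_p$ so close to $1$ that, for small $\tau$, $\chi_p^\tau$ vanishes near $\nu_w^\perp\setminus\{0\}$ whenever $\nu_w^Tp\ne0$. If instead $\nu_w^Tp=0$, then $Q_p^\tau d_w^\tau$ is a multiple of $\nu_w$. The derivatives of $p^TQ_p^\tau x$ and $x^TQ_p^\tau x$ along $d_w^\tau$ then vanish on $\nu_w^\perp$. It follows that $\chi_p^\tau(x)$ and $\chi_p^\tau(x)\,x^TQ_p^\tau x$ are adapted.

Choose finitely many $p$ such that $\sum_p\chi_p^0>0$ on the unit sphere. For small $\tau$, the function
\[
q^\tau(x)=\frac{\sum_p\chi_p^\tau(x)\,x^TQ_p^\tau x}{\sum_p\chi_p^\tau(x)}
\]
is adapted and positively homogeneous of degree two. As $\tau\to0$, it tends to $\|x\|^2$ in $C^2$ near the unit sphere. So, for small $\tau$, it is positive and has positive definite Hessian away from the origin. Then $N(x)=(q^\tau(x)+q^\tau(-x))^{1/2}$ is a Minkowski norm whose square is adapted, as required. \qed

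\section{Proof of Lemma \ref{lem:err}}\label{app:err}

\emph{Part (a).} Suppose that the claim fails for a sequence $y_j$, with $s=0$ and $\rho_j\to\infty$. After a translation in $\V$, we have $\|y_j(0)\|\le\rho_j$. The functions $y_j(\rho_jt)/\rho_j$ are $B$-Lipschitz, and they solve the inclusion with perturbations of size at most $1/\rho_j$. Along a subsequence, they converge uniformly on $[0,K]$ to a trajectory $S_tx$. The trajectories $S_t(y_j(0)/\rho_j)$ have the same limit. Thus $\err(0,K\rho_j)/\rho_j\to0$, a contradiction.

\emph{Part (b).} Let $c_1=c/(2B)$. Consider a time $\tau$, let $r=r(y(\tau))$, and let $0\le h\le c_1(1+r)$. If $r\ge1+2/c$, then $Bh+1\le cr$. By \eqref{eq:cover}, both $y+U$ and the trajectory from $y(\tau)$ stay in a single $\Oo_p$ during $[\tau,\tau+h]$. Hence $H_{k-1}$ gives $\err(\tau,\tau+h)\le C_0\,\ell(r)^{k-1}$. If $r<1+2/c$, this error is at most $2Bh$, which is bounded by a constant.

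Now divide $[s,t]$ by setting $t_0=s$ and $t_{j+1}=t_j+c_1(1+r(y(t_j)))$, and truncate the last step. During a step, $1+r(y)$ at most doubles. Each full step therefore contributes at least $c_1/2$ to the integral in the statement. This bounds the number of steps, and the result follows by telescoping as in \eqref{eq:tele}.

\emph{Part (c).} The trajectory from $y(s)$ stays in $\Oo_p$, so it is a trajectory of $F_p$. As long as the distance from $y$ to the complement of $\Oo_p$ exceeds $1$, $y$ is an approximate trajectory of $F_p$, and $H_{k-1}$ gives the stated bound. If this distance reached $1$ at some first time, the bound would still hold at that time, by continuity. By the definition of capture, the distance would then exceed $1$, a contradiction. \qed

\section{Proof of Lemma \ref{lem:rest}}\label{app:rest}

Suppose that $u\in F(x)$ is tangent to the cell of $x$. Then $x+tu$ is a trajectory for a short time. By uniqueness, each cell has at most one such vector $u$. On the other hand, the velocity of any trajectory is tangent to its current cell at almost every time, because $a^T\dot x=0$ almost everywhere on $\{t\mid a^Tx(t)=0\}$. Hence, almost everywhere, the velocities of trajectories belong to one fixed finite set.

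\emph{Part (a).} We use the scaling argument of B\'enilan and Crandall \cite{BC81}. After a translation in $\V$, assume that $\|x\|=r(x)$. For $\lambda>1$, we have $S_{\lambda t}x=\lambda S_t(x/\lambda)$, and so
\[
\|S_{\lambda t}x-S_tx\|\le(\lambda-1)\|S_t(x/\lambda)\|+\|S_t(x/\lambda)-S_tx\|\le2L(\lambda-1)\,r(x).
\]
The speed at time $t$ is therefore at most $2Lr(x)/t$. For $t>Kr(x)$, with $K$ large, this is below the least nonzero speed in our finite set, and the trajectory is at rest.

\emph{Part (b).} The cell of the origin is $\V$, and the origin is an equilibrium. By the first paragraph, $F(0)\cap\V=\{0\}$. The polytope $F(0)$ contains all the drifts. The cone that it generates is closed and meets $\V$ only at $0$. By compactness, $\|u\|\le Kr(u)$ on this cone, for $K$ large. The vector $u=y(t)-y(0)$ belongs to the cone, and $r(u)\le r(y(t))+r(y(0))$. \qed

\end{document}
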